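# Optimal Reductions from Stochastic Top-$k$ and Symmetric-Norm Minimization to Min-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the non-adaptive choice of a set $S$ from an arbitrary family $\mathcal F$ that minimizes the expected sum of the $k$ largest of its independent random costs. An $\alpha$-approximate min-sum oracle was known to give ratio $(1+\alpha)(1+\varepsilon)$, and a PTAS was known for fixed-dimensional covering and for families with an exact-sum algorithm. We show that the min-sum oracle alone gives ratio $\alpha(1+\varepsilon)$, for every family and every $k$. The stochastic problem therefore has exactly the approximation threshold of deterministic min-sum. In particular, it has a PTAS on $s$–$t$ cuts, where exact-sum is NP-hard.

This is a special case of a theorem for all symmetric norms $f$. One list of $n^{\tilde O(1/\varepsilon^2)}$ min-sum queries, independent of $f$ and $\mathcal F$, achieves ratio $(1+\varepsilon)\rho_\alpha(f)$. Here $\rho_\alpha(f)$ is defined by an extremal problem for Poisson processes, and every ratio below it is NP-hard. The reduction is lossless precisely when the discrete Hessian of $f$ is negative semidefinite. This holds for all ordered, $\ell_p$ and Lorentz norms. Under ETH the exponent $\tilde O(1/\varepsilon^2)$ is optimal up to logarithmic factors. For maximization of the expected Top-$k$ sum, in contrast, the known ratio $\alpha/(1+\alpha)$ is NP-hard to improve.

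## 1 Introduction

An operator has to isolate part of a network by closing a set of links. The disruption $X_i$ caused by closing link $i$ is random and becomes known only afterwards, and the operator is judged by the $k$ worst disruptions. If only the total mattered, a minimum cut for the weights $\mathbb E[X_i]$ would be optimal. We ask how much harder the problem becomes when the total is replaced by the $k$ worst outcomes.

In general, we are given independent nonnegative variables $X_1,\dots,X_n$ and a family $\mathcal F\subseteq2^{[n]}$, and we minimize $\mathbb E[\mathrm{Top}_k(X_S)]$ over $S\in\mathcal F$. Liu [19] showed that an $\alpha$-approximation for min-sum on $\mathcal F$ gives ratio $(1+\alpha)(1+\varepsilon)$. The same paper gives a PTAS under either of two incomparable hypotheses: $\mathcal F$ is a fixed-dimensional covering family, or $\mathcal F$ has a pseudopolynomial exact-sum algorithm. It leaves open the classification of the families that admit a PTAS. For the operator's cut problem neither hypothesis applies, and the resulting ratio is $2+\varepsilon$.

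We settle the classification for minimization: a PTAS exists if and only if min-sum has one, and the same holds for every other approximation threshold. The two schemes of [19] search for a set whose signature matches that of an optimum. Such a set can be hard to find even when min-sum is easy. We only look for a *convex combination* of feasible sets that is as good as the optimum at every cost level. Once a bounded number of items have been set aside, the objective is essentially concave, so one set in the combination is good.

Concavity is also the only issue. For an arbitrary symmetric norm our algorithm loses a factor that measures the failure of concavity, and no polynomial-time algorithm loses less.

**Contributions.**

1. An $\alpha$-approximation for min-sum gives an $\alpha(1+\varepsilon)$-approximation for the expected Top-$k$ sum, and for every ordered, $\ell_p$ or Lorentz norm, on every family (Theorem 4.2, Corollary 4.3).
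2. For every symmetric norm and every $\alpha$ we identify the best ratio obtainable from an $\alpha$-approximation for min-sum. One algorithm attains it for all norms at once (Theorem 4.5).
3. We characterize the norms for which nothing is lost (Theorem 4.7). Under the Small Set Expansion Hypothesis, every other norm is hard to approximate already on bipartite vertex covers (Corollary 4.8).
4. The exponent in the running time is optimal up to logarithmic factors under ETH (Theorem 4.9).
5. For maximization, the ratio $\alpha/(1+\alpha)$ of [19] is optimal for every $k$ and $\alpha$ (Theorem 4.10).

All proofs appear in the appendices.

## 2 Related work

**Expected maxima and Top-$k$ sums.** Approximation schemes for maximizing $\mathbb E[\max]$ are due to Chen et al. [8], Mehta et al. [21], and Segev and Singla [22]. Eppstein and Lueker [12] minimize $\mathbb E[\max]$ under a cardinality constraint in polynomial time when the number of distinct values is constant. For $k=1$ the objective is a concave function of the additive quantities $-\sum_{i\in S}\ln\Pr[X_i\le t]$. These quantities no longer determine it when $k\ge2$. The closest work is [19], from which we take the mean-preserving fold and the encoding of linear costs by rare lotteries.

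**Minimum-norm optimization.** For deterministic costs, Top-$k$ and ordered norms reduce to min-sum by guessing thresholds; see Chakrabarty and Swamy [6] and Chen, Li, Rabani and Zhang [7]. The latter paper gives ratio $O(\alpha\log n)$ for general symmetric norms. Our enumeration of monotone functions on a logarithmic grid follows [6]. Ibrahimpur and Swamy [16] introduced the stochastic problem and gave constant-factor algorithms for spanning trees and matroid bases.

**Poisson relaxations.** Dughmi, Roughgarden and Yan [11] showed that negative semidefinite discrete Hessians make the Poisson extension of a set function concave. Gravin, Xu and Zhou [14] use a concave Poisson relaxation of ordered norms for maximization under a cardinality constraint, after fixing some bidders so that the remaining probabilities are small. We use both ideas for minimization, and prove that the Hessian condition is necessary there.

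**Linear oracles and codes.** Minimizing a low-rank quasi-concave function through linear optimization is a known principle [9, 13]. Convex decompositions from approximate oracles go back to Carr and Vempala [5]. The use of list-decodable codes to turn a hidden-set construction into NP-hardness is due to Dobzinski and Vondrák [10].

| Paper | Objective (minimized) | Feasibility | Guarantee |
|---|---|---|---|
| [7] | deterministic symmetric norm | $\alpha$-approx. min-sum | $O(\alpha\log n)$ |
| [16] | expected symmetric norm | matroid bases | $O(1)$ |
| [19] | $\mathbb E[\mathrm{Top}_k]$ | $\alpha$-approx. min-sum | $(1+\alpha)(1+\varepsilon)$ |
| [19] | $\mathbb E[\mathrm{Top}_k]$ | fixed-$d$ covering, exact-sum | PTAS |
| this paper | $\mathbb E[\mathrm{Top}_k]$, expected Lorentz norm | $\alpha$-approx. min-sum | $\alpha(1+\varepsilon)$, optimal |
| this paper | expected symmetric norm $f$ | $\alpha$-approx. min-sum | $\rho_\alpha(f)(1+\varepsilon)$, optimal |

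## 3 Technical overview

**A small core.** Replacing each $X_i$ by a Poisson number of independent copies makes the objective a function of one additive object, the sum of the laws. This replacement can change the objective by a constant factor. We show that every set has a core of $\tilde O(1/\varepsilon^2)$ items outside which it costs only a factor $1+\varepsilon$, for all symmetric norms at once. At high cost levels the remaining items have small probabilities. At low levels the core supplies enough large values to absorb the fluctuations.

**Monotone queries.** After guessing the core, we query the weights $\mathbb E[g(X_i)]$ for all nondecreasing $g$ in a net of polynomial size. By duality, some convex combination of the answers has expected tail counts at most $\alpha$ times those of the optimum, at every level. The ratio $\rho_\alpha(f)$ is the worst possible loss in passing from such a combination to its best member.

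**Hiding the combination.** For the lower bounds, the members of a bad combination become easily found decoys. The combination itself is represented only by Reed–Solomon codewords of satisfying assignments. A weight vector that prefers a codeword to all decoys must be correlated with it, and then list decoding finds the codeword. Thus min-sum is easy, while beating the decoys in the stochastic objective requires solving SAT.

## 4 Model and main theorems

The variables $X_1,\dots,X_n$, $n\ge2$, are independent and nonnegative. Each is given by a finite list of rational atoms and masses. We write $|I|$ for the input length.

A *symmetric norm* is a norm $f$ on finitely supported real sequences that is invariant under permutations and sign changes, scaled so that $f(1)=1$. We apply $f$ to finite multisets of nonnegative numbers and write $f(x,y)$ for its value on the multiset union. It is monotone and lies between the maximum and the sum. The *Lorentz norms* are
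$$f(x)=\Big(\sum_j c_j\,x_{(j)}^p\Big)^{1/p},\qquad p\ge1,\quad 1=c_1\ge c_2\ge\dots\ge0,$$
where $x_{(1)}\ge x_{(2)}\ge\cdots$. They include the $\ell_p$ norms and, for $p=1$, the ordered norms and $\mathrm{Top}_k$.

**Problem 4.1.** Given the laws and a nonempty family $\mathcal F\subseteq 2^{[n]}$, minimize $F(S)=\mathbb E f(X_S)$ over $S\in\mathcal F$, where $X_S=(X_i)_{i\in S}$. The minimum is denoted $\mathrm{OPT}$.

An *$\alpha$-approximate min-sum oracle* takes arbitrary nonnegative weights $w$ and returns $S\in\mathcal F$ with $w(S)\le\alpha\min_{S'\in\mathcal F}w(S')$. Throughout, $\varepsilon\in(0,1/2)$, and $\tilde O(1/\varepsilon^2)$ means $O(\varepsilon^{-2}\log^4(1/\varepsilon))$.

**Theorem 4.2 (Lossless reduction).** *Let $f$ be a Lorentz norm. Given an $\alpha$-approximate min-sum oracle for $\mathcal F$, one can find $S\in\mathcal F$ with $F(S)\le\alpha(1+\varepsilon)\mathrm{OPT}$ using $n^{\tilde O(1/\varepsilon^2)}$ oracle calls and $n^{\tilde O(1/\varepsilon^2)}\mathrm{poly}(|I|)$ further time. The algorithm is deterministic for ordered norms, and in particular for $\mathrm{Top}_k$ with $k$ part of the input. For the other norms it succeeds with high probability.*

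**Corollary 4.3 (Classification).** *Fix an ordered norm and any class of families. The infimum of the ratios achievable in polynomial time on this class is the same for Problem 4.1 and for min-sum. In particular, one has a PTAS if and only if the other does. For randomized algorithms the same holds for every Lorentz norm.*

The general theorem needs some notation. An *intensity* is a finitely supported nonnegative measure $\nu$ on $(0,\infty)$. The random multiset $\Pi_\nu$ contains $\mathrm{Poisson}(\nu(a))$ copies of each value $a$, independently. A *background* $Z$ is a finite, possibly empty, list of independent nonnegative variables with finite supports. With $\Pi_\nu$ independent of $Z$, put
$$\Psi_Z(\nu)=\mathbb E f(Z,\Pi_\nu).$$

**Definition 4.4 (Transfer ratio).** For $\alpha\ge1$,
$$\rho_\alpha(f)=\sup\ \frac{\min_{l\le m}\Psi_Z(\alpha\nu_l)}{\Psi_Z(\bar\nu)},\qquad \bar\nu=\frac{\nu_1+\dots+\nu_m}{m}.$$
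The supremum is over all $m\ge1$, all backgrounds $Z$, and all intensities with $\bar\nu\ne0$. We allow the value $\infty$.

**Theorem 4.5 (Optimal reduction for every norm).**

1. *From the laws, $\alpha$ and $\varepsilon$ alone, Algorithm 1 deterministically computes $n^{\tilde O(1/\varepsilon^2)}$ weight vectors. For every family, every $\alpha$-approximate min-sum oracle and every symmetric norm $f$ with $\rho_\alpha(f)<\infty$, one of the oracle's answers satisfies*
$$F(S)\le(1+\varepsilon)\rho_\alpha(f)\,\mathrm{OPT}.$$
*Given a value oracle for $f$, such an answer can be selected with high probability in time $n^{\tilde O(1/\varepsilon^2)}\mathrm{poly}(|I|)$.*
2. *For every rational $\alpha\ge1$ there is a class of families with polynomial-time membership and a polynomial-time $\alpha$-approximation for min-sum, on which the following holds. For every symmetric norm $f$ and every $1\le\rho<\rho_\alpha(f)$, approximating Problem 4.1 within $\rho$ is NP-hard.*

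**Definition 4.6.** For a finite multiset $z$ and $a,b>0$, let
$$K_z(a,b)=f(z,a)+f(z,b)-f(z)-f(z,a,b).$$
This is the negative of the discrete Hessian of $f$. The norm is *Poisson-concave* if $(K_z(a,b))_{a,b\in A}$ is positive semidefinite for every $z$ and every finite $A\subset(0,\infty)$.

**Theorem 4.7 (When nothing is lost).** *Always $\rho_\alpha(f)\ge\alpha$. The following are equivalent:*

- *(a) $f$ is Poisson-concave;*
- *(b) $\rho_\alpha(f)=\alpha$ for all $\alpha\ge1$;*
- *(c) $\rho_1(f)=1$.*

*Every Lorentz norm is Poisson-concave. If $f$ has diminishing returns, meaning that $K_z(a,b)\ge0$ for all $z,a,b$, then $\rho_\alpha(f)\le\frac{e}{e-1}\alpha$.*

For example, $f(x)=\max\{\|x\|_\infty,\|x\|_1/2\}$ has $K_{(1)}(1,1)=-1/2$. With deterministic costs, this norm is minimized exactly by guessing the largest cost and calling an exact min-sum oracle. With random costs, Theorems 4.5 and 4.7 show that exact min-sum does not give a PTAS unless P = NP. The same boundary appears on a classical family with exact min-sum.

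**Corollary 4.8.** *Let $\mathcal F$ range over the families of vertex covers of bipartite graphs. If $f$ is Poisson-concave and given by a value oracle, Problem 4.1 has a randomized PTAS. If $f$ is not Poisson-concave, then under the Small Set Expansion Hypothesis it is NP-hard to approximate within some constant larger than $1$.*

Recall that ETH [17] asserts that, for some $s>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{sv})$.

**Theorem 4.9 (Running time).** *Assume ETH. There are a constant $c>0$ and a class of families with a polynomial-time exact min-sum algorithm such that the following holds. For every sufficiently small $\varepsilon$ and some $k=\Theta(1/\varepsilon^2)$, no algorithm approximates $\min_{S\in\mathcal F}\mathbb E[\mathrm{Top}_k(X_S)]$ within $1+\varepsilon$ on this class in time $O(|I|^{c/\varepsilon^2})$.*

**Theorem 4.10 (Maximization).** *Fix $k\ge1$, a rational $\alpha\in(0,1]$ and $\delta>0$. There is a class of downward-closed families with a polynomial-time $\alpha$-approximation for max-sum on which it is NP-hard to achieve ratio $\frac{\alpha}{1+\alpha}+\delta$ for $\max_{S\in\mathcal F}\mathbb E[\mathrm{Top}_k(X_S)]$.*

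## 5 Preliminaries

Let $N_t(x)$ be the number of entries of $x$ larger than $t$.

**Lemma 5.1 (Comparing counts).** *For all multisets $x,y$ and all $\kappa\ge1$,*
$$f(x)\le\kappa f(y)+\int_0^\infty\big(N_t(x)-\kappa N_t(y)\big)_+\,dt .$$

For an intensity $\nu$, let $|\nu|$ be its total mass and let $\langle\nu\rangle=\sum_a a\,\nu(a)$. We write $\delta_a$ for the unit mass at $a$. We write $\mu\preceq\nu$ if $\mu(t,\infty)\le\nu(t,\infty)$ for all $t\ge0$. The quantile function $Q_\nu(u)=\min\{t\ge0:\nu(t,\infty)\le u\}$ satisfies
$$Q_\nu(u)>t\iff u<\nu(t,\infty).\tag{1}$$

**Lemma 5.2 (Poisson values).** *Let $\Psi=\Psi_Z$.*

- *(a) If $\mu\preceq\nu$, then $\Psi(\mu)\le\Psi(\nu)$.*
- *(b) If $\kappa\ge1$, then $\Psi(\kappa\nu)\le\kappa\Psi(\nu)$.*
- *(c) $e^{-|\mu|}\big(\Psi(\nu)+\langle\mu\rangle\big)\le\Psi(\nu+\mu)\le\Psi(\nu)+\langle\mu\rangle$.*
- *(d) $\Psi$ is smooth in the masses of any finite set of atoms. With $Y=(Z,\Pi_\nu)$, we have $\partial_a\Psi(\nu)=\mathbb E[f(Y,a)-f(Y)]$ and $\partial_a\partial_b\Psi(\nu)=-\mathbb E K_Y(a,b)$.*

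**Lemma 5.3 (Dominated combinations).** *If $\nu\neq0$ and some convex combination of $\mu_1,\dots,\mu_m$ is $\preceq\alpha\nu$, then $\min_l\Psi_Z(\mu_l)\le\rho_\alpha(f)\Psi_Z(\nu)$.*

## 6 Poissonization outside a small core

In Sections 6–8, $\varepsilon\le1/10$ is a rational internal accuracy. It is related to the requested accuracy at the end of the proof of Theorem 4.5(1).

Let $\nu_i$ be the law of $X_i$ restricted to $(0,\infty)$. Put $\nu_R=\sum_{i\in R}\nu_i$ and $p_i(t)=\Pr[X_i>t]$, and set
$$\Lambda=\big\lceil10\varepsilon^{-2}\ln(5/\varepsilon^2)\big\rceil,\qquad h=2\Lambda\lceil\log_2(1/\varepsilon)\rceil .$$

**Definition 6.1.** An item $i\notin H$ is *$H$-light* if $p_i(t)\le\max\{\varepsilon,\ \nu_H(t,\infty)/\Lambda\}$ for all $t\ge0$.

**Lemma 6.2 (Core).** *Every $S\subseteq[n]$ contains a set $H$ with $|H|\le h$ such that all items of $S\setminus H$ are $H$-light.*

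**Theorem 6.3.** *There is $\eta=O(\varepsilon\log(1/\varepsilon))$ such that, for every symmetric norm, every $H$ and every set $R$ of $H$-light items,*
$$\frac{\Psi_{X_H}(\nu_R)}{1+\eta}\le F(H\cup R)\le(1+\eta)\,\Psi_{X_H}(\nu_R).$$

The set $R$ need not resemble the set from which $H$ was chosen. The theorem therefore applies to the oracle's answers as well as to the optimum.

## 7 Reducing the support

Fix a scale $W>0$ and let $\tau=\varepsilon W/n$. Let $M$ be the first term of the sequence $\tau(1+\varepsilon)^j$, $j\ge0$, that is at least $nW/\varepsilon$. Let $G$ consist of the terms from $\tau$ to $M$, so that $|G|=O(\varepsilon^{-1}\log(n/\varepsilon))$.

For an item with $\mathbb E X_i\le W$, we obtain an intensity $\tilde\nu_i$ on $G$ from $\nu_i$ in three steps:

- delete the atoms below $\tau$;
- round the atoms in $[\tau,M)$ down to $G$;
- replace the remaining atoms by mass $\mathbb E[X_i\mathbf 1_{X_i\ge M}]/M$ at $M$.

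The last step is the fold of [19]. Note that $|\tilde\nu_i|\le2$. Put $\tilde\nu_R=\sum_{i\in R}\tilde\nu_i$.

**Lemma 7.1.** *If all items of $R$ have mean at most $W$, then for every background $Z$,*
$$\Psi_Z(\tilde\nu_R)\le e^{\varepsilon}\Psi_Z(\nu_R)\qquad\text{and}\qquad\Psi_Z(\nu_R)\le e^{2\varepsilon}\Psi_Z(\tilde\nu_R)+\varepsilon W .$$

## 8 Realization by min-sum queries

Let $\beta=\varepsilon W/M$, and let $V$ be the set of integer powers of $1+\varepsilon$ in $[\beta/(2n),1]$. Let $\mathcal G$ be the set of nondecreasing maps $g:G\to V$. Then $|\mathcal G|\le2^{|G|+|V|}=(n/\varepsilon)^{O(1/\varepsilon)}$. An item is *admissible* for $(W,H)$ if it is $H$-light and has mean at most $W$.

> **Algorithm 1** (Min-sum reduction)
>
> 1. Query the weights $w_i=\mathbb E X_i$.
> 2. For every positive $W\in\{\mathbb E X_1,\dots,\mathbb E X_n\}$, every $H\subseteq[n]$ with $|H|\le h$, and every $g\in\mathcal G$, query
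> $$w_i=\begin{cases}0&\text{if } i\in H,\\ \int g\,d\tilde\nu_i&\text{if $i$ is admissible for }(W,H),\\ 3\lceil\alpha\rceil n&\text{otherwise.}\end{cases}$$
> 3. Return the answer with the smallest computed or estimated value of $F$.

The norm is used only in the last step.

**Lemma 8.1.** *Fix $(W,H)$ and suppose that all items of $S^*\setminus H$ are admissible, for some $S^*\in\mathcal F$. Let $S_g$ be the answer to the query for $g$, and let $R_g=S_g\setminus H$. Then all items of every $R_g$ are admissible. Moreover, some convex combination of the intensities $\tilde\nu_{R_g}$, $g\in\mathcal G$, is $\preceq\alpha\nu^\circ$, where*
$$\nu^\circ=(1+\varepsilon)\big(\tilde\nu_{S^*\setminus H}+\beta\delta_M\big).$$

## 9 Hard families with easy min-sum

We use the following theorem of Guruswami and Sudan [15]. Given $N$ distinct points of $\mathbb F_q^2$ and $d\ge1$, one can list in time $\mathrm{poly}(N,q)$ all polynomials of degree at most $d$ that pass through more than $\sqrt{dN}$ of the points.

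Let $\varphi$ be a 3-CNF formula with $v$ variables. Let $q$ be a power of two, and let $1\le d<r\le q$ satisfy $d\log_2q\ge v$. A polynomial $P$ of degree at most $d$ over $\mathbb F_q$ is *satisfying* if the first $v$ bits of its coefficient list satisfy $\varphi$. Fix a set $E$ of $r$ field elements. The ground set consists of $m$ disjoint copies of $E\times\mathbb F_q$, called *blocks*. The *codeword* $C(P)$ consists of the $r$ points $(e,P(e))$ in each of the $m$ blocks.

For rational $\alpha\ge1$ put
$$N=\lceil\alpha mr\rceil,\qquad T=\lfloor\sqrt{dN}\rfloor,\qquad D=\lfloor\alpha mr-(\alpha-1)mT\rfloor,$$
and assume $N\le rq$ and $T\le r$. A *decoy* is a set of exactly $D$ points that has more than $T$ points in at most one block. The family $\mathcal F_\varphi$ consists of all decoys and the codewords of all satisfying polynomials.

**Lemma 9.1.** *Membership in $\mathcal F_\varphi$ is decidable in polynomial time, and min-sum on $\mathcal F_\varphi$ has a polynomial-time $\alpha$-approximation.*

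Theorems 4.5(2) and 4.9 come from two choices of laws on this family. Theorem 4.10 uses the same codewords with different decoys.

## 10 Instantiations

The table gives ratios for minimizing $\mathbb E[\mathrm{Top}_k]$, with factors $1+\varepsilon$ omitted. The last column holds for every Lorentz norm.

| Family $\mathcal F$ | Min-sum | From [19] | Theorem 4.2 |
|---|---|---|---|
| Fixed-$d$ covering; exact-sum families | PTAS (see [19]) | PTAS | PTAS |
| $s$–$t$ cuts; bipartite vertex covers | exact | $2$ | **PTAS** |
| Common bases of two arbitrary matroids | exact | $2$ | **PTAS** |
| Planar vertex covers | PTAS [1] | $2$ | **PTAS** |
| Steiner trees | $\ln4$ [3] | $1+\ln4$ | $\ln 4$ |
| Vertex covers; survivable networks [18] | $2$ | $3$ | $2$ |

By Corollary 4.3, an entry in the last column can be improved only by improving the corresponding min-sum ratio.

## 11 Conclusion and Open Problems

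For minimization, the approximability of the expected Top-$k$ sum on a class of families equals that of min-sum. The two sufficient conditions for a PTAS in [19] are thus two instances of one necessary and sufficient condition. For a general symmetric norm the best general reduction has ratio $\rho_\alpha(f)$. For maximization, Theorem 4.10 shows that no classification in terms of the max-sum threshold alone is possible.

The following questions remain open.

- Which deterministic problem on $\mathcal F$ governs the existence of a PTAS for maximizing $\mathbb E[\mathrm{Top}_k]$?
- What is the value of $\rho_\alpha(f)$ for concrete norms that are not Poisson-concave, and when is it finite?
- Theorem 4.9 excludes a general EPTAS. Is there an EPTAS for $s$–$t$ cuts?

## A Proofs for Section 5

**Proof of Lemma 5.1.** Call the integral $\Delta$. For every $k$ and $t$,
$$\min\{k,N_t(x)\}\le\kappa\min\{k,N_t(y)\}+\big(N_t(x)-\kappa N_t(y)\big)_+ .$$
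Since $\mathrm{Top}_k(x)=\int_0^\infty\min\{k,N_t(x)\}\,dt$, integration gives
$$\mathrm{Top}_k(x)\le\kappa\,\mathrm{Top}_k(y)+\Delta=\mathrm{Top}_k(\kappa y^{\downarrow}+\Delta e_1),$$
where $y^\downarrow$ is $y$ in decreasing order. Ky Fan's dominance theorem [2, Ch. IV] states that an inequality valid for all $\mathrm{Top}_k$ norms is valid for all symmetric norms. Hence $f(x)\le f(\kappa y^\downarrow+\Delta e_1)\le\kappa f(y)+\Delta$. ∎

**Proof of Lemma 5.2.**

(a) By (1), applying $Q_\nu$ to the points of a unit-rate Poisson process on $[0,\infty)$ and discarding zeros produces $\Pi_\nu$. If $\mu\preceq\nu$ then $Q_\mu\le Q_\nu$, and $f$ is monotone.

(b) We obtain $\Pi_\nu$ from $\Pi_{\kappa\nu}$ by keeping each entry with probability $1/\kappa$ and setting it to zero otherwise. Condition on $Z$ and $\Pi_{\kappa\nu}$. By Jensen's inequality, the conditional expectation of $f(Z,\Pi_\nu)$ is at least $f(Z,\kappa^{-1}\Pi_{\kappa\nu})\ge\kappa^{-1}f(Z,\Pi_{\kappa\nu})$.

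(c) Write $\Pi_{\nu+\mu}$ as the union of independent copies of $\Pi_\nu$ and $\Pi_\mu$. The upper bound is the triangle inequality. For the lower bound, $\Pi_\mu$ is empty with probability $e^{-|\mu|}$. With probability $e^{-|\mu|}\mu(a)$ it consists of the single point $a$, and then the norm is at least $a$. Sum over these disjoint events.

(d) For a function $\phi$ of at most linear growth,
$$\frac{d}{d\lambda}\mathbb E\,\phi(\mathrm{Poisson}(\lambda))=\mathbb E\big[\phi(\mathrm{Poisson}(\lambda)+1)-\phi(\mathrm{Poisson}(\lambda))\big].$$
Apply this once for the first derivatives and twice for the second. ∎

**Proof of Lemma 5.3.** Let $\bar\mu=\sum_l\pi_l\mu_l\preceq\alpha\nu$, and discard the terms with $\pi_l=0$. For $u<|\bar\mu|$ put $\phi_l(u)=\mu_l(a)/\bar\mu(a)$, where $a=Q_{\bar\mu}(u)$. For $|\bar\mu|\le u<|\alpha\nu|$ put $\phi_l(u)=1$. Let $\mu_l'$ be the image of the measure $\phi_l(u)\,du$ on $[0,|\alpha\nu|)$ under $Q_{\alpha\nu}$.

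The image of $\phi_l(u)\,du$ on $[0,|\bar\mu|)$ under $Q_{\bar\mu}$ is $\mu_l$, and $Q_{\bar\mu}\le Q_{\alpha\nu}$. Hence $\mu_l\preceq\mu'_l$. Since $\sum_l\pi_l\phi_l=1$, we also have $\sum_l\pi_l\mu_l'=\alpha\nu$.

For a positive rational probability vector $\pi'$, apply Definition 4.4 to the intensities $\mu'_l/\alpha$, repeated in proportion to $\pi'_l$. This gives
$$\min_l\Psi_Z(\mu'_l)\le\rho_\alpha(f)\,\Psi_Z\Big(\sum_l\pi'_l\mu'_l/\alpha\Big).$$
Let $\pi'\to\pi$ and use Lemma 5.2(a). ∎

## B Proofs for Section 6

Write $Q_i=Q_{\nu_i}$.

**Proof of Lemma 6.2.** If $|S|\le2\Lambda$, take $H=S$. Otherwise, for each $u=2^{-j}$ with $1\le j\le\lceil\log_2(1/\varepsilon)\rceil$, put into $H$ the $2\Lambda$ items of $S$ with the largest values $Q_i(u)$.

Let $i\in S\setminus H$ and suppose $p_i(t)>\varepsilon$. One of these values of $u$ satisfies $u<p_i(t)\le2u$. By (1), $Q_i(u)>t$. Each of the $2\Lambda$ items $i'$ chosen for $u$ then has $Q_{i'}(u)>t$, so $p_{i'}(t)>u$. Therefore $\nu_H(t,\infty)\ge2\Lambda u\ge\Lambda p_i(t)$. ∎

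**Proof of Theorem 6.3.** Write $\Psi=\Psi_{X_H}$. We may assume $R\neq\emptyset$.

*Step 1: a coupling.* For each $i\in R$ take a unit-rate Poisson process $\mathcal P_i$ on $[0,\infty)$, independent of the others and of $X_H$. Let $E_i$ be its first point. Then $U_i=1-e^{-E_i}$ is uniform on $[0,1]$, so we may set $X_i=Q_i(U_i)$.

Let $Y^\pm$ be the multiset of nonzero values $Q_i(u/(1\pm\varepsilon))$, over $i\in R$ and $u\in\mathcal P_i$. By (1), $Y^\pm$ has the law of $\Pi_{(1\pm\varepsilon)\nu_R}$.

Fix a level $t$ and write $p=p_i(t)$. Let $B_i=\mathbf 1[X_i>t]=\mathbf 1[U_i<p]$. Let $P_i^-$, $P_i^0$, $P_i^+$ be the numbers of points of $\mathcal P_i$ below $(1-\varepsilon)p$, $p$, $(1+\varepsilon)p$, respectively. Then
$$N_t(X_R)=\sum_{i\in R}B_i,\qquad N_t(Y^\pm)=\sum_{i\in R}P_i^\pm .$$
Since $U_i\le E_i$, the event $P_i^0\ge1$ implies $B_i=1$.

*Step 2: one item.* Let $\xi_i$ be either $B_i-P_i^+$ or $P_i^--B_i$. Let $\bar p\ge\max\{p,\varepsilon\}$ and $\lambda=\varepsilon/(5\bar p)\le1/5$. We claim that
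$$\mathbb E e^{\lambda\xi_i}\le1.\tag{2}$$

In both cases $\mathbb E\xi_i=-\varepsilon p$. Because $B_iP_i^0=P_i^0$,
$$\mathbb E(B_i-P_i^0)^2=p-2p+(p+p^2)=p^2 .$$
The variable $\xi_i$ equals $\pm(B_i-P_i^0)$ minus a Poisson variable of mean $\varepsilon p$. Hence
$$\mathbb E\xi_i^2\le2p^2+2(\varepsilon p+\varepsilon^2p^2)\le5p\bar p .$$

In the first case $\xi_i\le1$, so $\mathbb E[\xi_i^2e^{\lambda(\xi_i)_+}]\le5e^{1/5}p\bar p\le7p\bar p$. In the second case, $\xi_i>0$ implies $\xi_i=P_i^--1$. Therefore
$$\mathbb E\big[\xi_i^2e^{\lambda\xi_i};\ \xi_i>0\big]\le\mathbb E\big[P_i^-(P_i^--1)e^{\lambda(P_i^--1)}\big]\le p^2e^{\lambda}e^{p(e^\lambda-1)}\le2p^2 ,$$
and again $\mathbb E[\xi_i^2e^{\lambda(\xi_i)_+}]\le7p\bar p$. The inequality $e^y\le1+y+\frac12y^2e^{y_+}$ now gives
$$\mathbb Ee^{\lambda\xi_i}\le1-\lambda\varepsilon p+\tfrac72\lambda^2p\bar p\le1 .$$

*Step 3: low levels.* Let $\theta=\min\{t\ge0:\nu_H(t,\infty)\le\varepsilon\Lambda\}$. For $t\ge\theta$, every $i\in R$ has $p_i(t)\le\varepsilon$.

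For $t<\theta$, put $\bar p=\min\{1,\nu_H(t,\infty)/\Lambda\}$ and $\lambda=\varepsilon/(5\bar p)$. By lightness, $\bar p\ge\max\{p_i(t),\varepsilon\}$ for all $i\in R$. The count $N_t(X_H)$ is a sum of independent indicators with mean at least $\Lambda\bar p$. Using $1-e^{-s}\ge s/2$ on $[0,1]$, we get
$$\mathbb E e^{-\lambda\varepsilon N_t(X_H)}\le e^{-\lambda\varepsilon\Lambda\bar p/2}=e^{-\varepsilon^2\Lambda/10}\le\varepsilon^2/5 .$$
Combine this with (2), independence, and $y_+\le e^{\lambda y}/\lambda\le(5/\varepsilon)e^{\lambda y}$. For either choice of the $\xi_i$,
$$\mathbb E\Big(\sum_{i\in R}\xi_i-\varepsilon N_t(X_H)\Big)_+\le\varepsilon\qquad(t<\theta).\tag{3}$$
For $t<\theta$ we also have $\Pr[\max X_H>t]\ge1-e^{-\varepsilon\Lambda}\ge1/2$. Hence
$$\theta\le2F(H)\le 2\min\{F(H\cup R),\ \Psi(\nu_R)\}.\tag{4}$$

*Step 4: the upper bound.* Apply Lemma 5.1 with $x=(X_H,X_R)$, $y=(X_H,Y^+)$ and $\kappa=1+\varepsilon$. At every level,
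$$N_t(x)-\kappa N_t(y)\le\sum_{i\in R}(B_i-P_i^+)-\varepsilon N_t(X_H).$$
Let $t\ge\theta$, so that $p\le\varepsilon$. Then $B_i=1$ implies $E_i<-\ln(1-p)\le(1+\varepsilon)p$, and thus $P_i^+\ge1$. So the integrand vanishes for $t\ge\theta$. By (3), (4) and Lemma 5.2(b),
$$F(H\cup R)\le(1+\varepsilon)\Psi\big((1+\varepsilon)\nu_R\big)+\varepsilon\theta\le\big((1+\varepsilon)^2+2\varepsilon\big)\Psi(\nu_R).$$

*Step 5: the lower bound.* Let $A_i$ be the number of points of $\mathcal P_i$ in $(E_i,E_i+\varepsilon]$. The $A_i$ are i.i.d. Poisson variables of mean $\varepsilon$, independent of $(X_H,X_R)$.

Order $R$ by decreasing $X_i$, breaking ties by index. Let $\Gamma$ be the largest average of the $A_i$ over a nonempty prefix of this order. The conditional law of $\Gamma$ given $(X_H,X_R)$ is always the same, so $\Gamma$ is independent of $(X_H,X_R)$.

Running averages of i.i.d. variables form a reverse martingale. Doob's maximal inequality, applied to the averages and to their squares, gives $\Pr[\Gamma\ge s]\le\min\{1,\ \varepsilon/s,\ 2\varepsilon/s^2\}$. Integrating,
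$$\mathbb E\Gamma\le\varepsilon\big(3+\ln(1/\varepsilon)\big).$$

Apply Lemma 5.1 with $x=(X_H,Y^-)$, $y=(X_H,X_R)$ and $\kappa=1+\varepsilon+\Gamma$.

- For $t\ge\theta$ we have $p\le\varepsilon$, so $P_i^-\le B_i(1+A_i)$. The items with $B_i=1$ form a prefix of the order. Hence $N_t(Y^-)\le(1+\Gamma)N_t(X_R)$, and the integrand vanishes.
- For $t<\theta$ we have $N_t(x)-\kappa N_t(y)\le\sum_i(P_i^--B_i)-\varepsilon N_t(X_H)$, so (3) applies.

With (4) and Lemma 5.2(b), this gives
$$(1-\varepsilon)\Psi(\nu_R)\le\Psi\big((1-\varepsilon)\nu_R\big)\le(1+3\varepsilon+\mathbb E\Gamma)\,F(H\cup R).$$
Steps 4 and 5 together prove the theorem. ∎

## C Proofs for Sections 7 and 8

**Proof of Lemma 7.1.** Write $\Psi=\Psi_Z$. Split $\nu_R=\mu_0+\mu_1+\mu_2$ according to the ranges $(0,\tau)$, $[\tau,M)$ and $[M,\infty)$. Write $\tilde\nu_R=\tilde\mu_1+\tilde\mu_2$ correspondingly.

We have $\langle\mu_0\rangle\le n\tau=\varepsilon W$. The common value $\ell=\langle\mu_2\rangle=\langle\tilde\mu_2\rangle$ is at most $nW$, so $|\mu_2|,|\tilde\mu_2|\le\ell/M\le\varepsilon$. Monotonicity and homogeneity of $f$ give $\Psi(\tilde\mu_1)\le\Psi(\mu_1)\le(1+\varepsilon)\Psi(\tilde\mu_1)$. By Lemma 5.2(a) and (c),
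$$\Psi(\tilde\nu_R)\le\Psi(\mu_1)+\ell\le e^\varepsilon\Psi(\mu_1+\mu_2)\le e^\varepsilon\Psi(\nu_R),$$
$$\Psi(\nu_R)\le(1+\varepsilon)\big(\Psi(\tilde\mu_1)+\ell\big)+\varepsilon W\le e^{2\varepsilon}\Psi(\tilde\nu_R)+\varepsilon W .$$
These are the two claims. ∎

**Proof of Lemma 8.1.** Put $\nu^*=\tilde\nu_{S^*\setminus H}$, so that $|\nu^*|\le2n$. In the query for $g$, the set $S^*$ has weight $\int g\,d\nu^*\le2n$. The answer thus has weight at most $2\alpha n$, so all items of $R_g$ are admissible. With $\mu_g=\tilde\nu_{R_g}$, the oracle's guarantee gives
$$\int g\,d\mu_g\le\alpha\int g\,d\nu^*.\tag{5}$$

Represent an intensity $\mu$ on $G$ by its tail vector $(\mu[a,\infty))_{a\in G}$. Then $\preceq$ is the coordinatewise order. Suppose that no convex combination of the $\mu_g$ is $\preceq\alpha\nu^\circ$. Then their compact convex hull can be strictly separated from the closed orthant below the tail vector of $\alpha\nu^\circ$. The separating vector $y$ is nonnegative and nonzero, and we scale it to have sum $1$.

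The function $\gamma(a)=\sum_{b\le a}y_b$ is nonnegative and nondecreasing, with $\gamma(M)=1$. Separation says that
$$\int\gamma\,d\mu_g>\alpha\int\gamma\,d\nu^\circ\qquad\text{for all }g\in\mathcal G .$$
Now let $g(a)$ be the smallest element of $V$ that is at least $\gamma(a)$. Then $g\in\mathcal G$ and $\gamma\le g\le(1+\varepsilon)(\gamma+\beta/(2n))$. By (5),
$$\int\gamma\,d\mu_g\le\alpha\int g\,d\nu^*\le\alpha(1+\varepsilon)\Big(\int\gamma\,d\nu^*+\beta\Big)=\alpha\int\gamma\,d\nu^\circ,$$
a contradiction. ∎

**Proof of Theorem 4.5(1).** Let $S^*$ be optimal for $f$. If all its items have mean zero, the first query returns a set of cost zero. Otherwise let $W=\max_{i\in S^*}\mathbb EX_i\le\mathrm{OPT}$, and let $H\subseteq S^*$ be the core from Lemma 6.2. The algorithm tries this pair, and all items of $S^*\setminus H$ are admissible for it.

Write $\Psi=\Psi_{X_H}$ and $\rho=\rho_\alpha(f)$. Taking $m=1$ in Definition 4.4 shows that $\rho\ge1$. By Lemmas 8.1 and 5.3, some $g$ satisfies
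$$\Psi(\tilde\nu_{R_g})\le\rho\,\Psi(\nu^\circ).$$
By Lemma 5.2(b) and (c), Lemma 7.1 and Theorem 6.3,
$$\Psi(\nu^\circ)\le(1+\varepsilon)\big(e^\varepsilon\Psi(\nu_{S^*\setminus H})+\varepsilon W\big)\le(1+O(\eta))\,\mathrm{OPT}.$$
The answer $S_g$ need not contain $H$, but $F$ is monotone. So Theorem 6.3 and Lemma 7.1 give
$$F(S_g)\le F(H\cup R_g)\le(1+\eta)\big(e^{2\varepsilon}\Psi(\tilde\nu_{R_g})+\varepsilon W\big)\le(1+O(\eta))\,\rho\,\mathrm{OPT}.$$

For a requested accuracy $\varepsilon_0$, take $\varepsilon=\Theta(\varepsilon_0/\log(1/\varepsilon_0))$ with a small enough constant. Then $h=O(\varepsilon_0^{-2}\log^4(1/\varepsilon_0))$. The number of queries is at most $1+n(n+1)^h(n/\varepsilon)^{O(1/\varepsilon)}=n^{O(h)}$. Lightness needs to be checked only at $t=0$ and at the atoms, and all weights are rationals of polynomial length.

It remains to estimate $F(S)$ for each answer. Partition the event $\max X_S>0$ according to the value $a$ of the maximum and the first index attaining it. There are polynomially many parts, and their probabilities can be computed exactly. Conditional on one part, the coordinates are independent with explicit laws, and $f(X_S)\in[a,na]$. By Hoeffding's inequality, $O(n^2\varepsilon^{-2}\log(1/\zeta))$ samples estimate the conditional mean within a factor $1\pm\varepsilon$, with failure probability at most $\zeta$. A union bound over all parts and all answers completes the proof. ∎

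## D Poisson-concave norms

**Proof of Theorem 4.7.** Take $m=1$, the empty background and $\nu_1=s\delta_1$. By Lemma 5.2(c), the ratio in Definition 4.4 is at least $\alpha e^{-\alpha s}$. Letting $s\to0$ gives $\rho_\alpha(f)\ge\alpha$.

*(a) implies (b).* By Lemma 5.2(d), every $\Psi_Z$ is concave. Together with Lemma 5.2(b), this gives
$$\min_l\Psi_Z(\alpha\nu_l)\le\frac1m\sum_l\Psi_Z(\alpha\nu_l)\le\Psi_Z(\alpha\bar\nu)\le\alpha\Psi_Z(\bar\nu).$$
Clearly (b) implies (c).

*(c) implies (a).* Suppose that $K_z$ is not positive semidefinite on the finite set $A$. Let $\Psi=\Psi_z$, with the deterministic background $z$, and consider intensities supported on $A$. The Hessian of $\Psi$ at $0$ is $-K_z$, which has a positive eigenvalue. By continuity, so does the Hessian at some intensity with all masses positive. Hence there are $\mu_1,\mu_2$ with
$$\Psi\Big(\frac{\mu_1+\mu_2}2\Big)<\frac{\Psi(\mu_1)+\Psi(\mu_2)}2 .$$
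Assume $\ell=\Psi(\mu_1)-\Psi(\mu_2)\ge0$, and set $\nu_1=\mu_1$ and $\nu_2=\mu_2+(\ell/M)\delta_M$. By Lemma 5.2(c), $\Psi(\nu_2)\to\Psi(\mu_1)$ as $M\to\infty$. For every $M$, however,
$$\Psi(\bar\nu)\le\Psi\Big(\frac{\mu_1+\mu_2}2\Big)+\frac\ell2<\Psi(\mu_1).$$
So for large $M$,
$$\min\{\Psi_z(\nu_1),\Psi_z(\nu_2)\}>\Psi_z\Big(\frac{\nu_1+\nu_2}2\Big),\tag{6}$$
and $\rho_1(f)>1$.

*Lorentz norms.* For any function $\phi$ on multisets, define $K^\phi_z$ as in Definition 4.6. Let
$$\phi(x)=\sum_jc_jx_{(j)}^p=\int_0^\infty\big(c_1+\dots+c_{N_t(x)}\big)\,p\,t^{p-1}\,dt .$$
Then
$$K_z^\phi(a,b)=\int_0^\infty\big(c_{N_t(z)+1}-c_{N_t(z)+2}\big)\,\mathbf 1[a>t]\,\mathbf 1[b>t]\;p\,t^{p-1}\,dt .$$
This is a nonnegative mixture of rank-one positive semidefinite kernels, which settles $p=1$.

For $s>0$, let $\psi_s=1-e^{-s\phi}$ and $u_a=e^{-s(\phi(z,a)-\phi(z))}$. Direct expansion gives
$$K_z^{\psi_s}(a,b)=e^{-s\phi(z)}\Big[(1-u_a)(1-u_b)+u_au_b\big(e^{sK^\phi_z(a,b)}-1\big)\Big].$$
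Entrywise powers of a positive semidefinite matrix are positive semidefinite by the Schur product theorem. Hence $K_z^{\psi_s}$ is positive semidefinite. For $p>1$,
$$f=\phi^{1/p}=C_p\int_0^\infty\psi_s\,s^{-1-1/p}\,ds$$
with a constant $C_p>0$. So $f$ is Poisson-concave.

*Diminishing returns.* This is the correlation-gap argument of [4]. Let $Y=(Z,\Pi_{s\bar\nu})$, and let $\Pi_{\nu_l}$ be independent of $Y$. By monotonicity and diminishing returns,
$$f(Z,\Pi_{\nu_l})\le f(Y)+\sum_{a\in\Pi_{\nu_l}}\big(f(Y,a)-f(Y)\big).$$
Put $\chi(s)=\Psi_Z(s\bar\nu)$ and $\bar\Psi=\frac1m\sum_l\Psi_Z(\nu_l)$. Taking expectations, averaging over $l$ and using Lemma 5.2(d), we get $\bar\Psi\le\chi(s)+\chi'(s)$. Since $\chi(0)\ge0$, it follows that $\chi(1)\ge(1-1/e)\bar\Psi$. Finally, $\min_l\Psi_Z(\alpha\nu_l)\le\alpha\bar\Psi$ by Lemma 5.2(b). ∎

**Proof of Theorem 4.2.** Combine Theorems 4.5(1) and 4.7. For an ordered norm no sampling is needed, because
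$$F(S)=\int_0^\infty\mathbb E\big[c_1+\dots+c_{N_t(X_S)}\big]\,dt .$$
The integrand changes only at atoms, and the law of $N_t(X_S)$ can be computed exactly by convolution. ∎

**Proof of Corollary 4.3.** One direction is Theorem 4.2. The other is the lottery encoding of [19]. Given weights $w$, let $X_i=w_i$ with probability $p=\varepsilon/n$, and $X_i=0$ otherwise. Then
$$p(1-p)^{n-1}w(S)\le F(S)\le p\,w(S).$$
The lower bound counts only the outcomes in which exactly one lottery of $S$ succeeds, and the upper bound is the triangle inequality. Hence a $\rho$-approximation for $F$ is a $\rho/(1-\varepsilon)$-approximation for $w$. ∎

## E Hardness reductions

In each reduction from 3-SAT we assume that $v$ is sufficiently large, since smaller formulas can be decided by exhaustive search.

**Proof of Lemma 9.1.** Membership is tested by counting and interpolation.

Given weights $w$, let $A_l$ consist of the $N$ lightest points of block $l$, and let $a_l$ be the largest weight in $A_l$. By [15] we can list all $P$ such that $C(P)$ meets some $A_l$ in more than $T$ points. We keep the satisfying ones. We also compute a lightest decoy. For each choice of the exceptional block the decoys are the bases of a truncated partition matroid, so the greedy algorithm applies. We return the lightest set found.

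It suffices to find, for every unlisted codeword $C$, a decoy of weight at most $\alpha w(C)$. Let $C_0=C\cap\bigcup_lA_l$ and $s=|C_0|$. Then $C_0$ has at most $T$ points in each block, and $s\le mT\le D$. Let $j$ minimize $a_j$. Every point of $C\setminus C_0$ weighs at least $a_j$, so
$$w(C)\ge w(C_0)+(mr-s)a_j .$$
Since $D\le N$, we can add $D-s$ points of $A_j\setminus C_0$ to $C_0$. The result is a decoy of weight at most $w(C_0)+(D-s)a_j$. Finally,
$$D-s\le\alpha mr-(\alpha-1)s-s=\alpha(mr-s),$$
so this decoy weighs at most $\alpha w(C)$. ∎

**Proof of Theorem 4.5(2).** The class consists of the families $\mathcal F_\varphi$, extended by any number of extra items that belong to every feasible set. Lemma 9.1 remains valid for it.

Fix $Z,\nu_1,\dots,\nu_m$ with $\min_l\Psi_Z(\alpha\nu_l)>\rho\,\Psi_Z(\bar\nu)$. By continuity we may take all atoms and masses to be rational. These data are constants of the reduction.

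Given $\varphi$, let $d=v$, and let $r=q$ be the power of two in $[v^2,2v^2)$. Then $T=O(r^{3/4})$. Each point of block $l$ has cost $a$ with probability $\nu_l(a)/(mr)$, and cost $0$ with the remaining probability. The extra items have the laws of $Z$.

Consider $(x+o(1))mr$ points of block $l$, for a constant $x$. As $v\to\infty$, the counts of their nonzero costs converge in law to those of $\Pi_{x\nu_l}$. The counts have bounded second moments, and $f$ grows at most linearly in them. So the expected norms converge as well. Consequently:

- A codeword has $r$ points in each block, and its cost is $\Psi_Z(\bar\nu)+o(1)$.
- A decoy has at least $D-mT=(\alpha-o(1))mr$ points in some block, and by monotonicity its cost is at least $\min_l\Psi_Z(\alpha\nu_l)-o(1)$.

The error terms depend only on $v$. For large $v$, a $\rho$-approximation therefore returns a codeword if and only if $\varphi$ is satisfiable. ∎

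**Proof of Corollary 4.8.** Minimum-weight vertex cover is solvable exactly on bipartite graphs. So the first claim follows from Theorems 4.5(1) and 4.7.

For the second we use [20, Lemma 9]. It states that, under the Small Set Expansion Hypothesis and for every $\delta>0$, the following two cases are NP-hard to distinguish for a bipartite graph with $n$ vertices on each side:

- the graph contains $K_{(1/2-\delta)n,(1/2-\delta)n}$;
- the graph contains no $K_{\delta n,\delta n}$.

Pass to the bipartite complement. In the first case some vertex cover has at most $(1/2+\delta)n$ vertices on each side. In the second case every vertex cover has more than $(1-\delta)n$ vertices on some side.

Take $z,\nu_1,\nu_2$ from (6), with rational data. Give each vertex on side $l$ cost $a$ with probability $\nu_l(a)/n$, and cost $0$ otherwise. For each entry of $z$, add an isolated edge whose two ends both have that deterministic cost.

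By the Poisson limit above and Lemma 5.2(b), the optimum in the first case is at most $(1+2\delta)\Psi_z(\bar\nu)+o(1)$. Every cover with more than $(1-\delta)n$ original vertices on some side costs at least $(1-\delta)\min_l\Psi_z(\nu_l)-o(1)$. For small $\delta$, (6) separates these bounds by a constant factor larger than $1$. A better approximation would distinguish the two cases. ∎

**Proof of Theorem 4.9.** Put
$$r=\lfloor(50\varepsilon)^{-2}\rfloor,\qquad k=2r,\qquad d=\lfloor r/5000\rfloor,\qquad q=2^{\lceil v/d\rceil}.$$
Use $\mathcal F_\varphi$ with $m=2$ and $\alpha=1$. Then $N=D=2r$ and $T\le r/50$. Replace each point of block 2 by three items that are always selected together. Min-sum remains exactly solvable, by adding the three weights and applying Lemma 9.1.

By Stirling's formula,
$$\psi(y):=\mathbb E\big(y-\mathrm{Bin}(2y,\tfrac12)\big)_+=\frac y2\binom{2y}{y}4^{-y}=\frac{\sqrt y}{2\sqrt\pi}+O(1).$$
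Let $\ell=\psi(2r)/(2r)$. Each point of block 1 has deterministic cost $1$. Of the three items of a point of block 2, two are fair $0/1$ coins. The third has cost $M$ with probability $\ell/M$, and cost $0$ otherwise.

Every feasible set has $y$ points in block 2 and $2r-y$ points in block 1, for some $y$. Without the third items its cost is
$$\mathbb E\min\{2r,\ 2r-y+\mathrm{Bin}(2y,\tfrac12)\}=2r-\psi(y).$$
With them, the cost is at most $2r-\psi(y)+\ell y$. It is at least $\pi(2r-\psi(y))+(1-\pi)M$, where here $\pi=(1-\ell/M)^y$ is the probability that all third items are zero. The lower bound tends to the upper bound as $M\to\infty$. Fix $M$, depending only on $r$, so that they differ by at most $1$ for all $y\le2r$.

With $s=y/(2r)$, the cost is therefore
$$2r+\sigma\sqrt r\,\big(s-\sqrt s\big)+O(1),$$
where $\sigma=\lim_{r\to\infty}\psi(2r)/\sqrt r=0.3989\ldots$. A codeword has $s=1/2$, so $s-\sqrt s<-0.207$. A decoy has $s\le0.01$ or $s\ge0.99$, so $s-\sqrt s\ge-0.1$. For large $r$, the ratio of the two costs exceeds $1+1/(50\sqrt r)\ge1+\varepsilon$. Thus a $(1+\varepsilon)$-approximation decides $\varphi$.

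For fixed $\varepsilon$, the instance has length $2^{O(v/d)}$ and is built in time $2^{O(v/d)}$, with absolute constants in the exponents. Since $d=\Theta(1/\varepsilon^2)$, an algorithm running in time $O(|I|^{c/\varepsilon^2})$ would decide $\varphi$ in time $2^{O((c+\varepsilon^2)v)}$. This contradicts ETH when $c$ and $\varepsilon$ are small enough. ∎

**Proof of Theorem 4.10.** Let $L$ be the power of two in $[v,2v)$. Use the codewords of Section 9 with two blocks $A$ and $B$, with $d=v$ and $r=q=L^4$. The family consists of all subsets of the following sets:

1. the codewords $C(P)$ of satisfying polynomials;
2. the sets with at most $\lceil\alpha q\rceil+2L^3$ points in $A$ and at most $L^3$ points in $B$;
3. the sets with at most $L^3$ points in $A$ and any points of $B$.

*Max-sum.* Let $A_0$ and $B_0$ consist of the $Lq$ heaviest points of $A$ and $B$. Let $a$ and $b$ be the smallest weights in $A_0$ and $B_0$. Since $\sqrt{dLq}\le L^3$, we can list all codewords that meet $A_0$ or $B_0$ in more than $L^3$ points. The heaviest sets of types 2 and 3 are found by sorting. We return the heaviest feasible set among these candidates.

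Let $C$ be an unlisted codeword. We show that some set of type 2 or 3 weighs at least $\alpha w(C)$.

- Suppose $a\le(L-1)b$. The set $(C\cap A_0)\cup B$ has type 3. Compared with $C$, it loses weight at most $qa$ in $A$ and gains at least $(L-1)qb$ in $B$. So it weighs at least $w(C)$.
- Suppose $a>(L-1)b$. Take the $\lceil\alpha q\rceil$ heaviest points of $C\cap A$, any $2L^3$ points of $A_0\setminus C$, and $C\cap B_0$. This set has type 2. The $2L^3$ added points weigh at least $2L^3(L-1)b\ge qb\ge w((C\cap B)\setminus B_0)$. So the set weighs at least $\alpha w(C\cap A)+w(C\cap B)\ge\alpha w(C)$.

*The gap.* Each point of $A$ has value $q$ with probability $k/(\alpha q^2)$. Each point of $B$ has value $1$ with probability $\lfloor\sqrt L\rfloor/q$. All values are $0$ otherwise.

A set of type 2 has expected total value at most $k+o(1)$. A set of type 3 gains at most $k$ from $B$, and at most $L^3k/(\alpha q)=o(1)$ in expectation from $A$. So both types have objective value at most $k+o(1)$.

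In a codeword, some point of $A$ is nonzero with probability $(1-o(1))k/(\alpha q)$. This event contributes at least $k/\alpha-o(1)$ to the objective. With probability $1-o(1)$, no point of $A$ is nonzero and at least $k$ points of $B$ equal $1$. This disjoint event contributes $k-o(1)$. So a codeword has objective value at least $(1+1/\alpha)k-o(1)$.

For large $v$, an algorithm with ratio $\frac{\alpha}{1+\alpha}+\delta$ therefore returns a set of neither type 2 nor type 3 if and only if $\varphi$ is satisfiable. ∎
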